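# Periodic Trajectories in P-Time Event Graphs: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-time event graphs (P-TEGs) model repetitive processes whose waiting times must stay within given intervals. Zorzenon, Komenda and Raisch proved that, for every natural number $d$, a P-TEG has a consistent $d$-periodic trajectory of period $\lambda$ if and only if it has a consistent 1-periodic trajectory of period $\lambda$. Their proof follows positive circuits through powers of max-plus tensor products. We give a proof in two computations: the mean of $d$ consecutive terms of a consistent $d$-periodic trajectory is 1-periodic, and it is consistent because intervals are convex. The argument is constructive and applies directly to any initial marking. As in the original theorem, no timing condition is placed on the initial tokens. For nets with at most one initial token per place, we also include a self-contained proof of the accompanying description of the admissible periods by a non-positive circuit weight problem.

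## I. Introduction

In a P-time event graph (P-TEG), every place prescribes an interval for the time that a token may spend in it [4]. A schedule of firings that respects all these intervals is called a *consistent trajectory*. Among such schedules, the $d$-periodic ones have a finite description: after $d$ firings of each transition, the pattern repeats with a delay of $d\lambda$, where $\lambda$ is the *period*. One may ask whether a longer pattern makes additional periods attainable.

Periodic schedules under time windows have been studied by several methods. Lee and Park [7] expressed the extreme cycle times through circuit ratios. Munier Kordon [8] related the existence of a schedule to that of a periodic one, in which different tasks may have different periods. Declerck, Guezzi and Boimond [5] wrote the dynamics as ordinary linear inequalities and bounded the rates of 1-periodic behaviors with Farkas' lemma.

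The question above was answered by Zorzenon, Komenda and Raisch [9], in two theorems. The first identifies the periods of consistent $d$-periodic trajectories with the solutions of a *non-positive circuit weight problem* (NCP) on a graph with $dn$ nodes, where $n$ is the number of transitions. The second states that this set of periods does not depend on $d$. It is deduced from the first by lifting a positive circuit from the graph for $d=1$ to the graph for general $d$. The lifting uses expansions of max-plus matrix powers, the mixed product property of the tensor product, and identities between weighted cyclic shift matrices. This is the only proof of the second theorem that we know in the literature.

Our contribution is a direct proof of the second theorem. Given a consistent $d$-periodic trajectory $x$, we take its moving average

$$
y(k)=\frac{x(k)+x(k+1)+\dots+x(k+d-1)}{d}.
$$

The difference $y(k+1)-y(k)$ telescopes to $\lambda$ in each coordinate. Each sojourn time of $y$ is a mean of sojourn times of $x$ in the same place, and therefore lies in the prescribed interval. This is the whole argument. It needs no graphs, no max-plus algebra and no reduction to markings $0$ and $1$. Like [9], we work with what are now called *loose* initial conditions [11], under which the sojourn times of the initial tokens are unconstrained.

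Averaging over a symmetry is a classical device in convex optimization; see [6, Theorem 3.3] and [2, Proposition 13]. We claim only its application to this theorem, which we have not seen elsewhere. To cover both results of [9], we also prove the first theorem. That proof is a condensed form of the original argument, and we claim no new idea in it.

Sections II and III collect the material on max-plus algebra and graphs, which is needed only for the NCP formulation. Section IV defines P-TEGs, Section V proves the two theorems and gives an example, and Section VI concludes. The averaging proof (Theorem V.2) can be read after Section IV-A and the first paragraph of Section V.

### Notation

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$. The vector of ones is $\mathbf 1$, and vectors are compared entrywise. Juxtaposition, as in $d\lambda$, always denotes the ordinary product.

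## II. Algebraic preliminaries

For $a,b\in\mathbb R_{\max}$, let $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$; see [1] for background. For matrices of compatible sizes and a scalar $a$,

$$
(X\oplus Y)_{ij}=\max(X_{ij},Y_{ij}),\qquad
(X\otimes Y)_{ij}=\max_h\,(X_{ih}+Y_{hj}),\qquad
(a\otimes X)_{ij}=a+X_{ij}.
$$

The identity matrix $E$ has $0$ on its diagonal and $-\infty$ elsewhere. The tensor product $T\otimes^t X$ is the block matrix whose block $(r,s)$ is $T_{rs}\otimes X$. By the definition of the maximum, for real vectors $u,v$,

$$
X\otimes u\le v\quad\Longleftrightarrow\quad X_{ij}\le v_i-u_j\ \text{ for all } i,j. \tag{1}
$$

## III. Precedence graphs

The *precedence graph* $\mathcal G(M)$ of a square matrix $M$ over $\mathbb R_{\max}$ has one node per index, and an arc from $j$ to $i$ of weight $M_{ij}$ whenever $M_{ij}\ne-\infty$. The weight of a path is the sum of its arc weights. Paths may repeat nodes, and a circuit is a closed path. We include the usual proof of the following classical fact.

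**Proposition III.1** (Gallai [3])**.** *The inequality $M\otimes v\le v$ has a real solution $v$ if and only if $\mathcal G(M)$ has no circuit of positive weight.*

*Proof.* If $v$ is a solution, summing $M_{ij}\le v_i-v_j$ along a circuit shows that its weight is at most $0$.

Conversely, suppose that no circuit has positive weight. Let $v_i$ be the largest weight of a path ending at $i$, where the path without arcs has weight $0$. This maximum exists, since removing a circuit from a path does not lower its weight, and only finitely many paths have no repeated node. Appending an arc from $j$ to $i$ to a heaviest path ending at $j$ gives $v_j+M_{ij}\le v_i$. ∎

### A. The non-positive circuit weight problem

For a matrix $M(\lambda)$ depending on a real parameter, the NCP asks for the set

$$
\Lambda_{\rm NCP}(M)=\{\lambda\in\mathbb R \mid \mathcal G(M(\lambda))\text{ has no circuit of positive weight}\}.
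$$

The case $M(\lambda)=(\lambda\otimes P)\oplus((-\lambda)\otimes I)\oplus C$, with $P,I,C\in\mathbb R_{\max}^{n\times n}$, is called the *Proportional-Inverse-Constant* NCP (PIC-NCP). The algorithm of [10] solves it in $\mathcal O(n^4)$ operations. We use this fact only for the complexity statement after Corollary V.3.

## IV. P-time event graphs

### A. General description

**Definition IV.1.** A *P-TEG* consists of transitions $t_1,\dots,t_n$ and finitely many places. Each place has one upstream transition $t_j$, one downstream transition $t_i$, an initial marking $\mu\in\mathbb N_0$, and an interval $[\tau^-,\tau^+]$, where $0\le\tau^-\le\tau^+\le+\infty$ and $\tau^-$ is finite.

A *trajectory* is a map $x:\mathbb N_0\to\mathbb R^n$, where $x_i(k)$ is the time of firing number $k$ of $t_i$, counted from $0$. In a place as above, the token produced by firing $k$ of $t_j$ is consumed by firing $k+\mu$ of $t_i$.

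**Definition IV.2.** A trajectory $x$ is *consistent* if it is non-decreasing and, for every place,

$$
\tau^-\le x_i(k+\mu)-x_j(k)\le\tau^+\qquad\text{for all }k\in\mathbb N_0. \tag{2}
$$

### B. Dynamics in the max-plus algebra

Suppose in this subsection that all initial markings are $0$ or $1$, as is assumed in [9] after a preliminary transformation of the net. For $\mu\in\{0,1\}$, consider the places from $t_j$ to $t_i$ with marking $\mu$. Let $A^\mu_{ij}$ be their largest lower bound and $B^\mu_{ij}$ their smallest upper bound. If there is no such place, let $A^\mu_{ij}=-\infty$ and $B^\mu_{ij}=+\infty$. Then (2) becomes

$$
A^\mu_{ij}\le x_i(k+\mu)-x_j(k)\le B^\mu_{ij}\qquad\text{for all } i,j,\ \mu\in\{0,1\},\ k\in\mathbb N_0,
$$

which is the system defining consistency in [9], read entry by entry. Set

$$
P_{ij}=-B^1_{ji},\qquad I=A^1\oplus E,\qquad C_{ij}=\max(A^0_{ij},-B^0_{ji}).
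$$

By (1), $x$ is consistent if and only if, for all $k\in\mathbb N_0$,

$$
P\otimes x(k+1)\le x(k),\qquad I\otimes x(k)\le x(k+1),\qquad C\otimes x(k)\le x(k). \tag{3}
$$

The first inequality expresses the upper bounds for $\mu=1$. The second expresses the lower bounds for $\mu=1$ and the monotonicity of $x$. The third expresses both bounds for $\mu=0$.

## V. Periodic trajectories and the NCP

Let $d\in\mathbb N$. A trajectory $x$ is *$d$-periodic with period $\lambda$* if $x(k+d)=x(k)+d\lambda\mathbf 1$ for all $k\in\mathbb N_0$. For a given P-TEG, $\Lambda_d$ denotes the set of all $\lambda\ge0$ that are periods of consistent $d$-periodic trajectories.

For the first theorem, index $d\times d$ matrices by $0,\dots,d-1$, and define $T^P_d$ and $T^I_d$ by

$$
(T^P_d)_{r,r+1}=(T^I_d)_{r+1,r}=0\quad(0\le r\le d-2),\qquad
(T^P_d)_{d-1,0}=d\lambda,\qquad (T^I_d)_{0,d-1}=-d\lambda,
$$

with all other entries equal to $-\infty$. With $E$ of size $d\times d$, put

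$$
M_d(\lambda)=(T^P_d\otimes^t P)\oplus(T^I_d\otimes^t I)\oplus(E\otimes^t C).
$$

**Theorem V.1** ([9, Theorem V.1])**.** *If all initial markings are $0$ or $1$, then $\Lambda_d=\Lambda_{\rm NCP}(M_d)$ for every $d\in\mathbb N$.*

*Proof.* Fix $\lambda\in\mathbb R$. A vector $\tilde x\in\mathbb R^{dn}$ with blocks $x(0),\dots,x(d-1)$ extends uniquely to a map $x:\mathbb Z\to\mathbb R^n$ with $x(k+d)=x(k)+d\lambda\mathbf 1$. Every $d$-periodic trajectory of period $\lambda$ is the restriction of such a map to $\mathbb N_0$. For $k=0,\dots,d-1$, block $k$ of the inequality $M_d(\lambda)\otimes\tilde x\le\tilde x$ is

$$
\big(P\otimes x(k+1)\big)\oplus\big(I\otimes x(k-1)\big)\oplus\big(C\otimes x(k)\big)\le x(k),
$$

because the corner entries $\pm d\lambda$ turn $x(0)$ into $x(d)$ and $x(d-1)$ into $x(-1)$.

Hence $M_d(\lambda)\otimes\tilde x\le\tilde x$ says that each inequality in (3) holds for $d$ consecutive values of $k$. Replacing $k$ by $k+d$ adds $d\lambda\mathbf 1$ to both sides of each of them, so this is equivalent to the consistency of $x$ on $\mathbb N_0$. Consistency also forces $\lambda\ge0$, since $x(d)\ge x(0)$. Thus $\lambda\in\Lambda_d$ if and only if $M_d(\lambda)\otimes\tilde x\le\tilde x$ has a real solution, and Proposition III.1 completes the proof. ∎

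We now come to the main theorem. Its proof uses only Definition IV.2.

**Theorem V.2** ([9, Theorem V.2])**.** *For every P-TEG, with any initial marking, and every $d\in\mathbb N$, we have $\Lambda_d=\Lambda_1$.*

*Proof.* A 1-periodic trajectory is $d$-periodic with the same period, so $\Lambda_1\subseteq\Lambda_d$. Conversely, let $x$ be consistent and $d$-periodic with period $\lambda\ge0$, and set

$$
y(k)=\frac1d\sum_{r=0}^{d-1}x(k+r).
$$

Then

$$
y(k+1)-y(k)=\frac{x(k+d)-x(k)}{d}=\lambda\mathbf 1,
$$

so $y$ is 1-periodic with period $\lambda$, and non-decreasing. For every place and every $k\in\mathbb N_0$,

$$
y_i(k+\mu)-y_j(k)=\frac1d\sum_{r=0}^{d-1}\big(x_i(k+r+\mu)-x_j(k+r)\big)\in[\tau^-,\tau^+],
$$

because each term of the sum lies in $[\tau^-,\tau^+]$ by (2). Hence $y$ is consistent and $\lambda\in\Lambda_1$. ∎

Combining Theorem V.2 with the case $d=1$ of Theorem V.1 gives the reduction to the PIC-NCP.

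**Corollary V.3.** *If all initial markings are $0$ or $1$, then for every $d\in\mathbb N$,*

$$
\Lambda_d=\Lambda_{\rm NCP}\big((\lambda\otimes P)\oplus((-\lambda)\otimes I)\oplus C\big).
$$

As observed in [9], for such nets the algorithm of [10] therefore computes $\Lambda_d$ in $\mathcal O(n^4)$ operations, whatever the value of $d$.

*Remark 1.* The proof of Theorem V.2 is constructive. The vector $y(0)$, which determines $y$, is computed from $x(0),\dots,x(d-1)$ in $\mathcal O(dn)$ operations. The second computation in the proof also shows that $x$ and $y$ have the same mean sojourn time in every place.

*Remark 2.* The proof relies on the constraints (2) being convex and the same for every $k$. *Strict* initial conditions, which also constrain the first firing times, destroy the second property. Under them the theorem fails: [11, Fig. 5] shows a P-TEG with a consistent 2-periodic trajectory and no consistent 1-periodic one.

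### A. Example

Consider the P-TEG of [9, Section V-A], whose six places are listed in the table below. It has a consistent 2-periodic trajectory of period $4$, given by

$$
x(0)=(0,\ 2.5,\ 6)^\top,\qquad x(1)=(3.5,\ 6.5,\ 10)^\top,\qquad x(k+2)=x(k)+8\cdot\mathbf 1 .
$$

Its moving average is $y(k)=(1.75,\ 4.5,\ 8)^\top+4k\,\mathbf 1$. The last three columns list the sojourn times appearing in (2).

| Place | Marking | Interval | $x$, $k$ even | $x$, $k$ odd | $y$ |
|---|---|---|---|---|---|
| $t_1\to t_2$ | 0 | $[2,3]$ | 2.5 | 3 | 2.75 |
| $t_2\to t_3$ | 0 | $[0.5,+\infty]$ | 3.5 | 3.5 | 3.5 |
| $t_1\to t_3$ | 0 | $[6,+\infty]$ | 6 | 6.5 | 6.25 |
| $t_2\to t_1$ | 1 | $[0,+\infty]$ | 1 | 1.5 | 1.25 |
| $t_3\to t_2$ | 1 | $[0.5,+\infty]$ | 0.5 | 0.5 | 0.5 |
| $t_3\to t_3$ | 1 | $[0,4]$ | 4 | 4 | 4 |

Each entry in the last column is the mean of the two entries before it, so $y$ is a consistent 1-periodic trajectory of period $4$.

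## VI. Conclusions

Under loose initial conditions, the admissible periods of a P-TEG do not depend on $d$ because consistency is preserved by shifting the firing index and by taking means. A moving average therefore turns any consistent $d$-periodic trajectory into a consistent 1-periodic one with the same period. Precedence graphs and max-plus algebra remain useful for computing the admissible periods, but the invariance can be proved without them.
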